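\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\pre}{\operatorname{prec}}

\title{Tight Bounds for Explaining Decision Trees With Relevant Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $\delta$-relevant set is a set of features whose values preserve a prediction with probability (precision) at least $\delta$. For decision trees, Izza et al.\ placed the problem of finding a small such set in NP, and computed one subset-minimal set in polynomial time for a relaxed notion, I$\delta$-relevance. This paper determines how well both problems can be approximated. Suppose that a boolean tree with $s$ nodes has a small set of precision $0.99$. Then a small set of precision $s^{-1/2-o(1)}$ can be found in polynomial time, whereas reaching precision $s^{-1/2+\varepsilon}$ is NP-hard, even if almost all features may be used. The exact threshold exponent is also obtained for every inverse-polynomial promised precision. For I$\delta$-relevant sets and trees with $N$ paths of a different prediction, the paper approximates the minimum size within $(1+o(1))\ln N$, without relaxing $\delta$. This ratio is optimal unless $\mathrm{P}=\mathrm{NP}$. Finally, a new duality bound shows that all subset-minimal I$\delta$-relevant sets can be listed in incremental quasi-polynomial time.
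\end{abstract}

\section{Introduction}

W\"aldchen et al.~\cite{wmhk} introduced $\delta$-relevant sets as explanations that may fail on a small part of feature space, and that can therefore be shorter than PI-explanations. Izza, Ignatiev, Narodytska, Cooper and Marques-Silva~\cite{src} studied these sets for decision trees (DTs). They showed that deciding whether a $\delta$-relevant set of size at most $k$ exists is in NP. They also defined a monotone relaxation, I$\delta$-relevant sets, for which one subset-minimal set can be found in polynomial time and for which a hitting set duality holds.

The first problem is now known to be NP-complete~\cite{abrs}. The strongest lower bound we know of is due to Kozachinskiy~\cite{koz}. It concerns DTs with $m$ features and any \emph{constant} $\varepsilon>0$. Unless SAT has quasi-polynomial algorithms, one cannot efficiently tell a tree having a set of size $m^\varepsilon$ and precision $1-\varepsilon$ from one in which all sets of size below $m-m^\varepsilon$ have precision below $\varepsilon$. This does not say what precision \emph{can} be guaranteed. For the relaxed problem, the algorithm of~\cite{src} returns a single set, which may be $\Omega(m)$ times larger than necessary.

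This paper closes these gaps. First, and this is its main result, it finds the exact exponent of the precision attainable in polynomial time (Proposition~\ref{p:main}). If a boolean DT with $s$ nodes has a small set of precision about $s^{-\gamma}$, then precision $s^{-\beta}$ can be reached by a small set in polynomial time when $\beta>\varphi(\gamma)$, and is NP-hard to reach when $\beta<\varphi(\gamma)$. Here $\varphi$ is an explicit function with $\varphi(0)=1/2$. In particular, the constant precision in Kozachinskiy's negative case is replaced by $s^{-1/2+\varepsilon}$, his assumption is weakened to $\mathrm{P}\ne\mathrm{NP}$, and the exponent $1/2$ cannot be improved.

Second, the paper computes in polynomial time a subset-minimal I$\delta$-relevant set whose size is within a factor $\ln N+\ln\ln(3N)+O(1)$ of the minimum, where $N$ counts the paths with a different prediction (Proposition~\ref{p:apx}). The leading term is optimal.

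Third, it proves that the minimal dual sets outnumber the minimal I$\delta$-relevant sets by at most a polynomial factor (Proposition~\ref{p:dual}). As a result, listing the latter is polynomially equivalent to listing the minimal hitting sets of an explicit family (Proposition~\ref{p:enum}).

Fourth, it shows that neither the approximation nor the enumeration algorithm extends to ordered binary decision diagrams (OBDDs), under standard assumptions, although the algorithm of~\cite{src} does (Proposition~\ref{p:obdd}).

\paragraph{Related work.}
Smallest PI-explanations of DTs are NP-hard to compute~\cite{bmps}. Arenas et al.~\cite{abrs} extended this to every fixed $\delta>0$, and proved hardness for subset-minimal sets when $\delta$ is part of the input. Practical methods appear in~\cite{izza23}, and the contrast with global explanations is studied in~\cite{bhk}. Our reduction borrows two devices from this line of work: random selector features that choose a test~\cite{abrs,koz}, and padding by a long conjunction~\cite{wmhk,koz}. Bounia and Koriche~\cite{bk} observed that the unnormalized error behind I$\delta$-relevance is supermodular, and gave greedy guarantees that depend on its curvature. Our ratio has no such dependence. It adapts the knapsack-cover method for covering integer programs~\cite{cflp,ky,cq} to a constraint that is not linear.

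The use of duality bounds for enumeration is due to Boros et al., who treated weighted transversals~\cite{bgkm} and monotone linear inequalities~\cite{begkm}. Our bound covers a class that contains both a weighted transversal inequality and a linear inequality, and its proof combines the averaging and exchange arguments used for those cases. For general supermodular inequalities, the known bounds have an exponent that depends on the numerical range of the function~\cite{elb}. Enumeration for DTs with $\delta=0$ is treated in~\cite{dcm}.

\paragraph{Organization.}
Section~\ref{s:pre} fixes notation and states the external results used. Section~\ref{s:dual} proves the duality bound and derives the enumeration algorithm. Section~\ref{s:main}, which does not depend on it, proves the precision threshold. Section~\ref{s:apx} treats smallest I$\delta$-relevant sets and OBDDs, and Section~\ref{s:conc} concludes.

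\section{Preliminaries}\label{s:pre}

\paragraph{Classification problems \& relevant sets.}
A classifier $\kappa$ is defined on features $\F=\{1,\dots,m\}$ with explicit finite domains. We explain the prediction $c=\kappa(\vv)$ at a point $\vv$. For a random point $\x$ and $S\subseteq\F$, let
\[
\pre(S)=\Pr(\kappa(\x)=c\mid \x_S=\vv_S),\qquad
\err(S)=\Pr(\kappa(\x)\ne c,\ \x_S=\vv_S).
\]

\begin{definition}[\cite{wmhk,src}]
A set $S$ is \emph{$\delta$-relevant} if $\pre(S)\ge\delta$, and \emph{I$\delta$-relevant} if $\err(S)\le\delta$. A set $T$ is \emph{dual} if $\err(\F\setminus T)>\delta$.
\end{definition}

In Section~\ref{s:main}, in the examples and in all lower bounds, features are boolean and $\x$ is uniform, as in the original definition. The positive results on I$\delta$-relevant sets allow any product distribution with rational probabilities, and any rational $\delta\in[0,1]$ given in binary.

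The function $\err$ is nonincreasing and $\err(\F)=0$. So any I$\delta$-relevant set can be made subset-minimal by trying to remove its features one by one. This is the \emph{deletion algorithm} of~\cite{src}. We write $\log$ for $\log_2$ and $H$ for the binary entropy function.

\paragraph{Decision trees.}
Edges of a DT carry literals $x_i\in E$, and every point follows exactly one path. The number of nodes is $s$. In a boolean DT we may assume that no path tests a feature twice. Let $Q_1,\dots,Q_N$ be the paths of positive probability whose prediction is not $c$, and assume $N\ge1$. Let $E_{ji}$ be the set of values that $Q_j$ allows for feature $i$. Put $p_j=\Pr(Q_j)$ and $a_{ji}=\Pr(x_i=v_i\mid x_i\in E_{ji})\in[0,1]$. By independence,
\begin{equation}\label{e:prod}
\err(S)=\sum_{j=1}^N u_j(S),\qquad u_j(S)=p_j\prod_{i\in S}a_{ji}.
\end{equation}
Our positive results on I$\delta$-relevant sets use the tree only through~\eqref{e:prod}.

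\paragraph{Known results.}
We rely on the following facts.
\begin{itemize}
\item[(F1)] For every $\eta\in(0,1/2)$ it is NP-hard to distinguish $n$-vertex graphs with independence number at least $n^{1-\eta}$ from those with independence number at most $n^{\eta}$~\cite{has,zuc}.
\item[(F2)] For every $\varepsilon>0$ it is NP-hard to approximate within $(1-\varepsilon)\ln N$ the size of a smallest hitting set of $N$ sets, over a ground set of size polynomial in $N$~\cite{ds}.
\item[(F3)] A \emph{dualization step} takes a family of subsets of $\F$ and some of its minimal hitting sets, $L$ sets in all. It returns a further minimal hitting set or reports that none exists. It can be done in time $\mathrm{poly}(m)\,L^{o(\log L)}$~\cite{fk}.
\item[(F4)] Given a separation oracle for a polytope defined by rational inequalities of at most $L$ bits each, one can find a point of it or conclude that it is empty, in oracle time polynomial in $L$ and the dimension~\cite{gls}.
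\end{itemize}

\paragraph{Running examples.}
In both examples $\vv=(1,\dots,1)$ and $c=1$.

\begin{example}\label{x:greedy}
Let $\kappa=(x_1\leftrightarrow x_2)\lor(x_3\land\dots\land x_m)$ with $m\ge5$, and let $\delta=2^{-m}$. The natural DT has $N=2(m-2)$. If $S$ contains $t$ of the features $3,\dots,m$, then $\err(S)=g\,(2^{-t}-2^{2-m})$, where $g$ is $1/2$, $1/4$ or $0$ according as $|S\cap\{1,2\}|$ is $0$, $1$ or $2$. The set $\{1,2\}$ is I$\delta$-relevant. The deletion algorithm, run in the order $1,\dots,m$, returns $\{3,\dots,m\}$. So does the greedy algorithm that repeatedly adds the feature reducing the error most. Both lose a factor $N/4$.
\end{example}

\begin{example}\label{x:hs}
Given $N$ distinct nonempty subsets of $\F$, let $\kappa(\x)=0$ exactly when $\{i:x_i=0\}$ is one of them. Testing the features in order gives a DT, which is also an OBDD, with $O(Nm)$ nodes and $N$ paths of prediction $0$. For $\delta<2^{-m}$, its I$\delta$-relevant sets are exactly the hitting sets of the family.
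\end{example}

\section{Duality Bounds for Relevant Sets}\label{s:dual}

The minimal dual sets are the minimal hitting sets of the minimal I$\delta$-relevant sets~\cite{src}. This alone does not make enumeration efficient, since an algorithm might meet exponentially many dual sets between two explanations. We show that this cannot happen for DTs.

\begin{proposition}\label{p:dual}
Let $\mathcal Z$ be a nonempty family of I$\delta$-relevant sets of a DT. At most $m(N+m)\sum_{Z\in\mathcal Z}|Z|$ minimal hitting sets of $\mathcal Z$ are dual.
\end{proposition}

\begin{proof}
Let $\mathcal X$ consist of the complements of the sets to be counted. Every $X\in\mathcal X$ satisfies $\err(X)>\delta$ and contains no member of $\mathcal Z$, while $X\cup\{i\}$ contains a member for every $i\notin X$. For $U\subseteq\F$ put
\[
b(U)=|\{X\in\mathcal X:X\subsetneq U\}|,\qquad
\sigma(U)=\sum_{Z\in\mathcal Z,\ Z\subseteq U}|Z|.
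\]
We prove $b(U)\le|U|(N+m)\sigma(U)$ by induction on $|U|$. Since $\F\notin\mathcal X$, the case $U=\F$ is the claim. The case $U=\emptyset$ is trivial. Fix $U\neq\emptyset$ and let $\rho=(|U|-1)(N+m)$.

\emph{Exceptional sets.}
For each $j$, fix a linear order $\prec_j$ of $U$ along which $a_{ji}$ is nonincreasing. For $X\in\mathcal X$ with $X\subsetneq U$ and for each $j$, let $i=i(X,j)$ be the $\prec_j$-first element of $U\setminus X$. Choose $Z=Z(X,j)\in\mathcal Z$ with $Z\subseteq X\cup\{i\}$; then $i\in Z$. Call $X$ exceptional if, for some $j$, every element of $X\setminus Z$ precedes $i$. In that case
\[
X=(Z\setminus\{i\})\cup\{i'\in U:i'\prec_j i\},
\]
so $X$ is determined by $(j,Z,i)$. Hence at most $N\sigma(U)$ sets are exceptional. Let $\mathcal Y$ consist of the other sets counted by $b(U)$. It remains to show $|\mathcal Y|\le(\rho+m)\sigma(U)$, and we may assume $\mathcal Y\ne\emptyset$.

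\emph{Exchange.}
For $V\subseteq U$ define
\[
\nu_j(V)=p_j\prod_{i\in V}a_{ji}\prod_{i\in U\setminus V}(1-a_{ji}),\qquad \nu=\sum_j\nu_j .
\]
Fix $j$ and $X\in\mathcal Y$, with $i$ and $Z$ as above. Some $i'\in X\setminus Z$ comes after $i$, so $a_{ji}\ge a_{ji'}$. The set $V=(X\setminus\{i'\})\cup\{i\}$ satisfies $Z\subseteq V\subsetneq U$. Also $\nu_j(V)\ge\nu_j(X)$, because $a_{ji}(1-a_{ji'})\ge a_{ji'}(1-a_{ji})$. Given $V$, the pair $(i,i')$ determines $X$. There are at most $\sigma(V)$ choices for $i$ and at most $m$ for $i'$. Summing over $X$ and then over $j$ gives
\begin{equation}\label{e:swap}
\sum_{X\in\mathcal Y}\nu(X)\le m\sum_{V\subsetneq U}\nu(V)\sigma(V).
\end{equation}

\emph{Averaging.}
For $S\subseteq U$, equation~\eqref{e:prod} gives
\[
G(S):=\err(S)-\err(U)=\sum_{S\subseteq V\subsetneq U}\nu(V).
\]
Let $\tau=\delta-\err(U)$. As $\mathcal Y\neq\emptyset$, the set $U$ contains a member of $\mathcal Z$, so $\tau\ge0$. We have $G(X)>\tau$ for $X\in\mathcal Y$, and $G(Z)\le\tau$ for members $Z\subseteq U$ of $\mathcal Z$. By~\eqref{e:swap} and the induction hypothesis,
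\begin{align*}
\tau|\mathcal Y|&<\sum_{X\in\mathcal Y}G(X)
\le\sum_{X\in\mathcal Y}\nu(X)+\sum_{V\subsetneq U}\nu(V)b(V)
\le(\rho+m)\sum_{V\subsetneq U}\nu(V)\sigma(V)\\
&=(\rho+m)\sum_{Z\in\mathcal Z,\ Z\subseteq U}|Z|\,G(Z)\le(\rho+m)\,\tau\,\sigma(U).
\end{align*}
The strict inequality excludes $\tau=0$, and dividing by $\tau$ completes the induction.
\end{proof}

The algorithm is now the joint generation scheme of~\cite{bi,gk}.

\begin{proposition}\label{p:enum}
Given $r\ge1$ subset-minimal I$\delta$-relevant sets of a DT, let $L=m^2(N+m)r+1$. One can find another such set, or conclude that none exists, with at most $L$ dualization steps on $O(L)$ sets each and polynomial additional work. Hence all of them can be listed in incremental quasi-polynomial time.
\end{proposition}

\begin{proof}
Let $\mathcal Z$ be the given family. Generate its minimal hitting sets until one of them, $T$, is not dual, or until none is left. By Proposition~\ref{p:dual} this takes at most $L$ steps. If $T$ is found, then $\F\setminus T$ is I$\delta$-relevant and contains no member of $\mathcal Z$, so the deletion algorithm extracts a new minimal set from it. Conversely, a minimal I$\delta$-relevant set $S\notin\mathcal Z$ contains no member of $\mathcal Z$. Thus $\F\setminus S$ contains a minimal hitting set $T$ of $\mathcal Z$, and $T$ is not dual because $S\subseteq\F\setminus T$. The time bound follows from (F3).
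\end{proof}

Example~\ref{x:hs} gives the reduction in the other direction, which is known from~\cite{dcm}. By the recent lower bound of Kobayashi, Kurita and Wasa~\cite{kkw} for listing minimal hitting sets, output-polynomial time is therefore impossible under the Exponential Time Hypothesis.

\section{The Precision Threshold for DTs}\label{s:main}

For $\gamma\ge0$, let $\theta_\gamma\in[1/2,1)$ be the solution of $H(\theta_\gamma)=1/(1+\gamma)$, and put
\[
\varphi(\gamma)=(1+\gamma)\,\theta_\gamma .
\]
Thus $\varphi(0)=1/2$ and $\varphi(1)\approx1.78$. The difference $\varphi(\gamma)-\gamma=1-(1-\theta_\gamma)/H(\theta_\gamma)$ is at least $1/2$, and it tends to $1$ as $\gamma\to\infty$.

\begin{definition}
Fix rationals $\beta>\gamma\ge0$, $\delta_0\in(0,1)$ and $\varepsilon\in(0,1/2)$. Given a boolean DT with $s$ nodes and $m$ features, and a point $\vv$, the problem $\mathrm{Gap}(\gamma,\beta)$ is to distinguish two cases.
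\begin{itemize}
\item[] \emph{Yes:} some set of at most $m^\varepsilon$ features has precision at least $\delta_0s^{-\gamma}$.
\item[] \emph{No:} every set of at most $m-m^\varepsilon$ features has precision less than $s^{-\beta}$.
\end{itemize}
\end{definition}
(The cases exclude each other once $s$ and $m$ exceed a constant.)

\begin{proposition}[Main result]\label{p:main}
For all $\delta_0$ and $\varepsilon$, the problem $\mathrm{Gap}(\gamma,\beta)$ is solvable in polynomial time if $\beta>\varphi(\gamma)$, and is NP-hard if $\beta<\varphi(\gamma)$.
\end{proposition}

\paragraph{The algorithm.}
The positive half holds for every size bound $k$, and it needs only a single path of the tree.

\begin{lemma}\label{l:alg}
Let $\delta\in(0,1]$ and $h=\lceil\log(2s/\delta)\rceil$, and let $\theta\in[1/2,1]$ satisfy $hH(\theta)=\log s$. If a $\delta$-relevant set of size at most $k$ exists, then a set of size at most $k+h$ and precision at least $2^{-\theta h}$ can be found in polynomial time.
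\end{lemma}

\begin{proof}
For a path $P$ with prediction $c$, let $A(P)$ be the set of tested features on which $P$ agrees with $\vv$, and let $d(P)$ be the number on which it disagrees. Then $\pre(A(P))\ge2^{-d(P)}$. Among these paths with $|A(P)|\le k+h$, the algorithm picks one minimizing $d(P)$ and returns $A(P)$.

Let $S$ be $\delta$-relevant with $|S|\le k$, and condition on $\x_S=\vv_S$. A run of the tree then uses one fair coin for each tested feature outside $S$, with heads meaning disagreement with $\vv$. Call a path short if it is consistent with $\x_S=\vv_S$ and uses at most $h$ coins. The other paths have total probability at most $s2^{-h}\le\delta/2$. So the short paths with prediction $c$ have total probability at least $\delta/2$, and each of them has $|A(P)|\le k+h$.

Let $d$ be the least value of $d(P)$ among them. We show $d\le\theta h$, which is clear if $d\le h/2$. Otherwise, following one of these paths requires at least $d$ heads among the first $h$ coins. The entropy bound on the binomial tail gives $\delta/2\le2^{-h+hH(d/h)}$. Hence $hH(d/h)\ge h-\log(2/\delta)\ge\log s=hH(\theta)$. Since $H$ decreases on $[1/2,1]$, we get $d\le\theta h$.
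\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:main} for $\beta>\varphi(\gamma)$]
Apply Lemma~\ref{l:alg} with $\delta=\delta_0s^{-\gamma}$ and $k=\lfloor m^\varepsilon\rfloor$. Then $h=(1+\gamma)\log s+O(1)$ and $\theta\to\theta_\gamma$ as $s\to\infty$. So $2^{-\theta h}\ge s^{-\varphi(\gamma)-o(1)}\ge s^{-\beta}$ for large $s$. If $s$ is large and $k+h\le m-m^\varepsilon$, answer Yes exactly when the algorithm returns a set of precision at least $s^{-\beta}$. In the remaining cases $s=O(1)$ or $m=O(\log s)$, and all sets of tested features can be tried in polynomial time.
\end{proof}

\paragraph{The reduction.}
With $\vv=(1,\dots,1)$, an explanation can force a feature to be $1$ but never to be $0$. So it cannot raise the probability of a word with $d$ zeros above $2^{-d}$. We let such words select tests on a graph. If the graph has a large independent set, almost all tests can be passed together. If it does not, very few can.

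\begin{proof}[Proof of Proposition~\ref{p:main} for $\beta<\varphi(\gamma)$]
Write $\varphi=\varphi(\gamma)$. Fix an integer $D$ so large that $\eta=1/D$ satisfies
\begin{equation}\label{e:eta}
2\eta\le\varepsilon\qquad\text{and}\qquad\beta(1+4\eta)<\varphi-6\eta .
\end{equation}
We reduce from (F1). We may assume that $n=2^r$ is a large power of two: apply (F1) with $\eta/2$ and add vertices adjacent to all others. Asymptotic notation refers to $n\to\infty$.

\emph{Seeds.}
Identify the vertices with the field $\mathrm{GF}(2^r)$, and fix a subset $\Gamma$ of size $g=\lceil n^{2\eta}\rceil$. A seed is a tuple $(b,a_1,\dots,a_D)$ of field elements. There are $R=n^{D+1}$ seeds, and $n\le R^\eta$. A seed defines $D$ lists of vertices, $L_e=(a_e+bt)_{t\in\Gamma}$ for $e=1,\dots,D$.

\emph{Codewords.}
Let $h=\lfloor(1+\gamma)\log R\rfloor$. We choose an integer $d$ and give the seeds distinct codewords in $\{0,1\}^h$. A seed is \emph{valid} if its codeword has at least $d$ zeros. We need that
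\begin{equation}\label{e:code}
\text{a $1-o(1)$ fraction of the seeds is valid}\qquad\text{and}\qquad d\ge(\varphi-\eta)\log R .
\end{equation}
If $\gamma=0$, use all $2^h=R$ words and take $d=\lceil(1/2-\eta)h\rceil$. Then~\eqref{e:code} follows from the law of large numbers. If $\gamma>0$, then $\binom{h}{\lceil h/2\rceil}\ge2^h/(h+1)\ge R$. Let $d\ge h/2$ be the largest integer with $\binom hd\ge R$, and use $R$ words with exactly $d$ zeros, so that all seeds are valid. From
\[
R>\binom{h}{d+1}\ge\frac{2^{hH((d+1)/h)}}{h+1}
\]
we get $H((d+1)/h)\le1/(1+\gamma)+o(1)$. Hence $d/h\ge\theta_\gamma-o(1)$, which gives~\eqref{e:code}. Since $2^h$ is polynomial in $n$, the codewords can be assigned in polynomial time.

\emph{The tree.}
There are $h$ selector features, a block of $r$ features for each vertex, and $R$ padding features. Let $\vv=(1,\dots,1)$. A vertex is \emph{lit} if its block contains a zero. The tree $\T_0$ runs the following procedure, reusing the known value whenever a feature is needed a second time.
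\begin{enumerate}
\item Read the selector features in order. Output $0$ as soon as the bits read do not extend to the codeword of a valid seed. Otherwise a valid seed is obtained.
\item For $e=1,\dots,D$, perform the following round. Read the blocks of the vertices of $L_e$ in order until the first zero is found, and output $0$ if there is none. Let $w$ be the vertex whose block has this zero. Read the blocks of all neighbors of $w$, and output $0$ at the first zero found.
\item If all rounds succeed, output $1$.
\end{enumerate}
Since $d\ge1$, the tree $\T_0$ outputs $0$ on $\vv$. Obtain $\T$ by replacing the leaf reached by $\vv$ with a chain that tests all remaining features and outputs $1$ only if they are all $1$. Then $\T$ differs from $\T_0$ only at $\vv$, and $c=1$.

Step~1 has at most $Rh$ internal nodes. One round has at most $gr(1+nr)$ internal nodes and at most $gr$ successful outcomes. As $g^D\le2^Dn^2$, the number of internal nodes of $\T_0$ is at most $Rh+RD(gr)^D(1+nr)\le Rn^{3+o(1)}$. So $\T$ can be built in polynomial time, and
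\begin{equation}\label{e:size}
R\le m\le s\le Rn^4\le R^{1+4\eta}.
\end{equation}

\emph{Large independent set.}
Let $I$ be independent with $|I|\ge n^{1-\eta}$. Let $S$ be the union of the blocks of the vertices outside $I$, so $|S|\le n^2\le m^\varepsilon$. Given $\x_S=\vv_S$, each vertex of $I$ is lit with probability $1-1/n$, and no other vertex is lit. A round therefore succeeds whenever its list contains a lit vertex.

For a uniformly random seed, the entries of $L_e$ are uniform and pairwise independent. By Chebyshev's inequality, $L_e$ misses $I$ with probability at most $n/(g|I|)\le n^{-\eta}$. So a random seed passes all rounds with probability at least $1-D(n^{-\eta}+1/n)$. The selector takes each value with probability $2^{-h}$, independently of the blocks. With~\eqref{e:code} this gives
\begin{equation}\label{e:yes}
\Pr(\T_0(\x)=1\mid\x_S=\vv_S)\ge(1-o(1))R\,2^{-h}\ge(1-o(1))R^{-\gamma}.
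\end{equation}
By~\eqref{e:size}, $\pre(S)\ge\delta_0s^{-\gamma}$.

\emph{No large independent set.}
Suppose that the independence number is at most $n^\eta$, and let $S$ be any set of features. Fix any values of the block features. Let $W$ be the set of lit vertices with no lit neighbor. It is independent, so $|W|\le n^\eta$. A seed passes all rounds only if each of its lists meets $W$. Once $b$ is chosen, this leaves at most $g|W|$ values for each $a_e$. Hence at most $n(gn^\eta)^D\le2^Dn^4\le R^{5\eta}$ seeds pass.

Given $\x_S=\vv_S$ and the block values, the codeword of a valid seed has probability at most $2^{-d}$. Indeed, each of its zeros has probability $0$ or $1/2$, independently. By~\eqref{e:code},
\begin{equation}\label{e:no}
\Pr(\T_0(\x)=1\mid\x_S=\vv_S)\le R^{5\eta}2^{-d}\le R^{-\varphi+6\eta}\qquad\text{for every }S.
\end{equation}
If $|S|\le m-m^\varepsilon$, the point $\vv$ has conditional probability at most $2^{-m^\varepsilon}\le R^{-\varphi}$. By~\eqref{e:eta} and~\eqref{e:size},
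\[
\pre(S)\le2R^{-\varphi+6\eta}<R^{-\beta(1+4\eta)}\le s^{-\beta}.\qedhere
\]
\end{proof}

\paragraph{Consequences.}
The second statement below strengthens the result of~\cite{abrs} on subset-minimal sets, in which $\delta$ is part of the input.

\begin{corollary}
The following problems are NP-hard for boolean DTs.
\begin{itemize}
\item[(i)] For any fixed $\varepsilon'>0$, approximating $\max_{|S|\le k}\pre(S)$ within a factor $s^{1-\varepsilon'}$.
\item[(ii)] For any fixed $\delta\in(0,1)$, computing a subset-minimal $\delta$-relevant set.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), choose $\gamma$ and $\beta<\varphi(\gamma)$ with $\beta-\gamma>1-\varepsilon'$, and take $k=\lfloor m^\varepsilon\rfloor$.

For (ii), let $q=\lceil\log(2/\delta)\rceil$ and build $\T_0$ with $\gamma=0$ and $\beta=\varepsilon=1/4$. Consider the DT that runs $q$ copies of $\T_0$ on disjoint features, and outputs $1$ if some copy does or if $\x=\vv$. It has polynomial size. If the graph has no large independent set, then by~\eqref{e:no} a set that omits at least $q$ features has precision at most $o(1)+2^{-q}<\delta$. Suppose instead that the graph has a large independent set. A set that omits fewer than $q$ features contains all features of some copy. By~\eqref{e:yes} it then properly contains a set of precision $1-o(1)\ge\delta$, so it is not minimal. The number of features omitted by a minimal set thus decides (F1).
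\end{proof}

\section{Smallest I$\delta$-Relevant Sets for DTs \& Other Classifiers}\label{s:apx}

The relaxed definition admits a much better guarantee. We allow a positive integer cost $w_i$ for each feature, and write $w(S)=\sum_{i\in S}w_i$.

\begin{proposition}\label{p:apx}
For DTs, a deterministic polynomial-time algorithm returns a subset-minimal I$\delta$-relevant set whose cost is at most $\ln N+\ln\ln(3N)+O(1)$ times the minimum. For every $\varepsilon>0$, the ratio $(1-\varepsilon)\ln N$ is NP-hard to achieve, even with unit costs.
\end{proposition}

\paragraph{Rounding.}
We use the following instance of pipage rounding~\cite{as}.

\begin{lemma}\label{l:pip}
Let $J\subseteq\F$ and $B\ge0$, with $w_i\le B$ for all $i\in J$. For $R\subseteq J$ let $\Phi(R)=\sum_j\alpha_j\prod_{i\in R}b_{ji}$, with rational $\alpha_j\ge0$ and $b_{ji}\in[0,1]$. Given a rational $z\in[0,1]^J$, one can find in polynomial time a set $R\subseteq J$ with
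\[
w(R)\le\sum_{i\in J}w_iz_i+B,\qquad
\Phi(R)\le\sum_j\alpha_j\exp\Bigl(-\sum_{i\in J}(1-b_{ji})z_i\Bigr).
\]
\end{lemma}

\begin{proof}
The function $\hat\Phi(z)=\sum_j\alpha_j\prod_{i\in J}(1-(1-b_{ji})z_i)$ extends $\Phi$ to $[0,1]^J$. It is nonincreasing, and at the given $z$ it is at most the stated bound. Suppose that $z_i$ and $z_{i'}$ are both fractional. Vary them in $[0,1]$ while keeping $w_iz_i+w_{i'}z_{i'}$ fixed. Along this segment $\hat\Phi$ has degree at most two and a nonpositive quadratic coefficient. So moving to the better endpoint does not increase $\hat\Phi$, and it makes one more coordinate integral. The numbers $w_iz_i$ keep a common denominator throughout. When at most one fractional coordinate remains, round it up.
\end{proof}

\paragraph{The approximation algorithm.}
A linear program divides the allowed error $\delta$ among the paths. The difficulty is to respect the total exactly, although the share of a path may be exponentially small or zero.

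\begin{proof}[Proof of Proposition~\ref{p:apx}]
The lower bound follows from (F2) and Example~\ref{x:hs}.

For the algorithm, fix an integer $q=\ln N+\ln\ln(3N)+O(1)$ with $q\ge8$ and $Nqe^{1-q}\le1/2$. Let $\lambda=q+8$. Given an integer $B\ge0$, we will either find an I$\delta$-relevant set of cost at most $(\lambda+4)B$, or certify that the minimum cost exceeds $B$. Binary search over $0\le B\le w(\F)$, followed by the deletion algorithm, then proves the claim.

Choose a polynomially bounded integer $K\ge q$ such that every nonzero $u_j(S)$ exceeds $2^{-K}$. Let $\ell_{ji}=\lfloor m\log(1/a_{ji})\rfloor/m$, with $\ell_{ji}=\infty$ if $a_{ji}=0$, and let $\ell_j(R)=\sum_{i\in R}\ell_{ji}$. For disjoint sets $A$ and $R$,
\begin{equation}\label{e:log}
2^{-\ell_j(R)-1}u_j(A)\le u_j(A\cup R)\le2^{-\ell_j(R)}u_j(A).
\end{equation}

\emph{The polytope.}
Let $I=\{i:w_i\le B\}$. Let $\mathcal P$ consist of the pairs $\xi\in[0,1]^I$, $y\in[0,1]^N$ such that $\sum_iw_i\xi_i\le B$, $\sum_jy_j\le\delta$, and
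\begin{align}
\frac{y_j}{u_j(A)}+\sum_{i\in I\setminus A}(1-a_{ji})\,\xi_i&\ge1,\label{e:p1}\\
\frac{2^{t+1}y_j}{u_j(A)}+\sum_{i\in I\setminus A}\min(\ell_{ji},t)\,\xi_i&\ge t\label{e:p2}
\end{align}
for all $A\subseteq I$, all $j$ with $u_j(A)>0$, and all $t\in\{1,\dots,K\}$.

Suppose that $S$ is I$\delta$-relevant with $w(S)\le B$. Let $\xi$ be its indicator vector, and let $y_j=u_j(S)\ge u_j(A\cup S)$. Then~\eqref{e:p1} follows from $\prod a_{ji}\ge1-\sum(1-a_{ji})$, taken over $i\in S\setminus A$. For~\eqref{e:p2}, let $\ell=\ell_j(S\setminus A)$. If $\ell\ge t$, the sum alone is at least $t$. Otherwise the sum equals $\ell$, and by~\eqref{e:log} the first term is at least $2^{t-\ell}\ge t-\ell$. So if $\mathcal P$ is empty, the minimum cost exceeds $B$.

Run the algorithm of (F4) on $\mathcal P$. At each queried point, check the bounds on the variables and on the two sums, and check~\eqref{e:p1} and~\eqref{e:p2} only for the set $A=\{i\in I:\lambda\xi_i\ge1\}$. Return a violated inequality if one is found, and stop otherwise. In polynomial time we either learn that $\mathcal P$ is empty or obtain a point $(\xi,y)$ that passes these checks. It remains to round this point.

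Let $J=I\setminus A$. Paths with $u_j(A)\le y_j$ need no further work. For the other paths let $\rho_j=y_j/u_j(A)<1$. Call $j$ \emph{light} if $\rho_j\ge1/2$, \emph{medium} if $2^{-q}\le\rho_j<1/2$, and \emph{heavy} if $\rho_j<2^{-q}$.

\emph{Light paths.}
Apply Lemma~\ref{l:pip} to $\sum_{j\text{ light}}u_j(A\cup R)$ with $z=2\xi$ on $J$. By~\eqref{e:p1}, path $j$ contributes at most $u_j(A)e^{-2(1-\rho_j)}$ to the bound. This is at most $y_j$, because $\ln(1/\rho)\le2(1-\rho)$ on $[1/2,1]$. We obtain $R_1$ with $w(R_1)\le3B$ and $\sum_{j\text{ light}}u_j(A\cup R_1)\le\sum_{j\text{ light}}y_j$.

\emph{Medium and heavy paths.}
For heavy $j$ let $t_j=\min(K,\lceil\log(1/\rho_j)\rceil)\ge q$, with $t_j=K$ if $\rho_j=0$. Put
\[
d_{ji}=\min(\ell_{ji},t_j)/t_j,\qquad b_{ji}=1-(1-1/q)\,d_{ji}.
\]
Since $2^{t_j+1}\rho_j\le4$, inequality~\eqref{e:p2} gives
\begin{equation}\label{e:heavy}
\lambda\sum_{i\in J}d_{ji}\xi_i\ge(q+8)(1-4/q)\ge q .
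\end{equation}
Let $Y=\sum_{j\text{ medium}}y_j$. Apply Lemma~\ref{l:pip} with $z=\lambda\xi$ on $J$ to
\[
\Phi(R)=\frac1Y\sum_{j\text{ medium}}u_j(A\cup R)+q\sum_{j\text{ heavy}}\ \prod_{i\in R}b_{ji},
\]
omitting the first part if there is no medium path. The concave function $\lambda(1-\rho)+\ln\rho$ is at least $\ln2$ at $\rho=2^{-q}$ and at $\rho=1/2$, and hence between them. By~\eqref{e:p1}, a medium path thus contributes at most $u_j(A)e^{-\lambda(1-\rho_j)}/Y\le y_j/(2Y)$ to the bound. By~\eqref{e:heavy}, a heavy path contributes at most $qe^{1-q}\le1/(2N)$. We obtain $R_2$ with $\Phi(R_2)\le1$ and
\[
w(A)+w(R_2)\le\lambda\sum_{i\in I}w_i\xi_i+B\le(\lambda+1)B .
\]
In particular, $\sum_{j\text{ medium}}u_j(A\cup R_2)\le Y$.

For heavy $j$ we have $\prod_{i\in R_2}b_{ji}\le1/q$. Convexity gives $b_{ji}\ge q^{-d_{ji}}$, so $\sum_{i\in R_2}d_{ji}\ge1$ and $\ell_j(R_2)\ge t_j$. By~\eqref{e:log}, $u_j(A\cup R_2)\le2^{-t_j}u_j(A)$. If $t_j<K$, this is at most $y_j$. If $t_j=K$, it is at most $2^{-K}$, which forces $u_j(A\cup R_2)=0$.

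Each $u_j$ is nonincreasing. Therefore $S=A\cup R_1\cup R_2$ satisfies $\err(S)\le\sum_jy_j\le\delta$ and $w(S)\le(\lambda+4)B$.
\end{proof}

On the tree of Example~\ref{x:greedy}, the minimal I$\delta$-relevant sets other than $\{1,2\}$ have $m-2$ features. For large $m$ and unit costs, the algorithm must therefore return $\{1,2\}$.

\paragraph{Knowledge compilation languages.}
The deletion algorithm needs only conditioning and model counting in polynomial time~\cite{src}. These operations do not suffice for Propositions~\ref{p:enum} and~\ref{p:apx}.

\begin{proposition}\label{p:obdd}
Consider I$\delta$-relevant sets with $\delta=0$, for OBDDs with $s$ nodes.
\begin{itemize}
\item[(i)] For every positive integer $C$, approximating the minimum size within $(\log s)^C$ is NP-hard.
\item[(ii)] If the subset-minimal sets can be listed in time polynomial (resp.\ quasi-polynomial) in the size of the input and the output, then SAT can be solved in polynomial (resp.\ quasi-polynomial) time.
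\end{itemize}
\end{proposition}
(See the supplementary material for the proof.)

\section{Conclusions}\label{s:conc}

For DTs, the two definitions of relevant set behave very differently under approximation. With the conditional definition on boolean features, a small set of precision close to $1$ lets an efficient algorithm guarantee precision $s^{-1/2-o(1)}$, and no better exponent is possible unless $\mathrm P=\mathrm{NP}$. With the relaxed definition, the threshold $\delta$ can be met exactly, and both minimization and enumeration behave as they do for explicit hitting set problems.

Some questions remain. Lemma~\ref{l:alg} exceeds the size bound by $O(\log(s/\delta))$ features, and we do not know the threshold exponent when no excess is allowed. The algorithm of Proposition~\ref{p:apx} relies on the ellipsoid method, and a combinatorial algorithm with the same ratio would be more useful in practice.

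\appendix
\section*{Supplementary Material}
\subsection*{Proofs}

\begin{proof}[Proof of Proposition~\ref{p:obdd}]
In both parts $\vv=(1,\dots,1)$ and $c=1$. A set is I$0$-relevant exactly when fixing its features to $1$ forces the output $1$.

(i) We use the standard technique of self-composition. Let $f$ be the function of Example~\ref{x:hs} for an instance of (F2) with optimum $\tau$. Its OBDD has $s_0=N^{O(1)}$ nodes. Define $f_1=f$ and $f_{e+1}=f(f_e,\dots,f_e)$, with the copies of $f_e$ on disjoint features. Substituting diagrams for nodes gives an OBDD for $f_e$ with at most $s_0^e$ nodes. A copy of $f_e$ that is not forced to $1$ can take both values. Hence $f_{e+1}$ is forced to $1$ exactly when the forced copies form a hitting set, and the minimum size for $f_e$ is $\tau^e$. For $e=2C$, a $(\log s)^C$-approximation of $\tau^e$ yields an approximation of $\tau$ within $(e\log s_0)^{1/2}=O(\sqrt{\log N})$. This is NP-hard by (F2).

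(ii) Given a nonempty CNF formula with nonempty clauses, take a feature $y_C$ for each clause $C$, and features $z_l,z_{\neg l}$ for the two literals of each variable. Let $\kappa=0$ exactly when all of the following hold:
\begin{itemize}
\item precisely one feature $y_C$ equals $1$;
\item $z_l=0$ for every literal $l$ of that clause $C$;
\item no variable has $z_l=z_{\neg l}=1$.
\end{itemize}
Reading the $y_C$ first, and then the $z_l$ variable by variable, gives an OBDD of polynomial size. A set is I$0$-relevant exactly when it contains a pair $\{y_C,y_{C'}\}$, a pair $\{z_l,z_{\neg l}\}$, a pair $\{y_C,z_l\}$ with $l\in C$, or a feature $z_l$ from every clause. So the formula is satisfiable if and only if some minimal set contains no pair of the first three kinds. If it is unsatisfiable, there are at most $m^2$ minimal sets.

Run the enumeration algorithm for the time it is allowed on $m^2$ outputs. If it does not halt, the formula is satisfiable. If it halts, its output decides satisfiability.
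\end{proof}

\end{document}
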